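\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Rates and Path Length of Tikhonov Regularization\\ under $R$-Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Tikhonov regularization of a maximal monotone operator whose inverse is truncately $R$-continuous at zero with modulus $\rho$. The known rate of convergence to the least-norm zero is of order $\sqrt\rho$. For every solution set in a Hilbert space, we find the optimal rate, with the asymptotically exact constant when $\rho$ is concave. A strict complementarity condition characterizes the sets for which the square root can be removed. We also give a sharp estimate for the length of the regularization path, and a necessary and sufficient condition on $\rho$ for all paths to have finite length. The results are applied to H\"olderian error bounds and to polyhedral solution sets.
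\end{abstract}

\section{Introduction}

Let $A:H\rightrightarrows H$ be a maximal monotone operator on a real Hilbert space, with $S:=A^{-1}(0)\ne\emptyset$. For $\eps>0$, the inclusion
\begin{equation}\label{reg}
0\in Ax_\eps+\eps x_\eps
\end{equation}
has exactly one solution, and $x_\eps$ tends to the least-norm element $\tx$ of $S$ as $\eps\to0$ (see, e.g., \cite{BC}). We ask how large the error $\|x_\eps-\tx\|$ can be, and how long the path from $x_\eps$ to $\tx$ can be.

Put $a=\|\tx\|$. Le \cite{Le} showed that $A^{-1}$ is always truncately $R$-continuous at zero with some modulus function $\rho$. His main result \cite[Theorem 1]{Le} states that, for small $\eps$,
\begin{equation}\label{old}
d(x_\eps,S)\le\delta,\qquad \|x_\eps-\tx\|\le\delta+\sqrt{\delta^2+2a\delta},\qquad\text{where }\delta=\rho(\eps a).
\end{equation}
The theory of $R$-continuity was developed further in \cite{LT,LMT1}, and the first estimate in (\ref{old}) is used for inexact algorithms in \cite{LMT2}. For convex functions with a H\"olderian error bound of exponent $p$, Maulen-Soto, Fadili and Attouch \cite{MFA} obtained $\|x_\eps-\tx\|=O(\eps^{1/(2p)})$. Rates are also known under source conditions on $\tx$, which are assumptions of a different kind (see, e.g., \cite{HKR}). In both \cite{Le} and \cite{MFA}, a square root is lost in passing from $d(x_\eps,S)$ to $\|x_\eps-\tx\|$.

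These estimates do not control the length of the path $\eps\mapsto x_\eps$. Finiteness of this length appears as an assumption in the study of regularized gradient flows \cite{AC}. It holds for definable functions \cite{BP}, but Torralba \cite{Torralba} found a convex function for which it fails, and Bolte and Pauwels \cite{BP} gave $C^k$ examples.

We answer both questions under the assumption of \cite{Le}. First, we replace the second estimate in (\ref{old}) by
\begin{equation}\label{new}
\|x_\eps-\tx\|\le\omega_S(\delta)\le\min\Big\{\sqrt{a\delta},\ \frac{6a\delta}{\kappa_S(\delta)}\Big\}\qquad(0<\delta\le a).
\end{equation}
The functions $\omega_S$ and $\kappa_S$ depend only on $S$. The second one is an inradius, built from the approximate faces and normals of $S$ at $\tx$, and the second inequality in (\ref{new}) can be reversed up to an absolute constant. For \emph{every} closed convex set $S$ and every positive concave $\rho$, the worst error equals $(1+O(\delta))\,\omega_S(\delta)$. All orders $\delta^\theta$ with $1/2\le\theta\le1$ occur, and the order is $\delta$ exactly when $S$ satisfies strict complementarity at $\tx$.

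Second, we prove that the length of the path from $x_\eps$ to $\tx$ is at most
\[
\int_0^\infty\sqrt{\frac{a\,\rho(\eps ae^{-t})}{t}}\,dt,
\]
and we give a matching lower bound. For $\rho(r)=cr^\alpha$, the whole length therefore has the order that (\ref{old}) gives for the distance. Unless $S$ is a slab, finite length is guaranteed if and only if
\begin{equation}\label{dini}
\int_0^{1/2}\sqrt{\frac{\rho(r)}{\log(1/r)}}\,\frac{dr}{r}<+\infty .
\end{equation}

Section 2 contains the definitions and the geometry of $\omega_S$. The two main theorems are proved in Section 3. Section 4 gives applications and examples, and Section 5 concludes.

\section{Notations and preliminaries}

We write $\ball$ for the closed unit ball of $H$. For a closed convex set $K$, the symbols $\proj_K$, $N_K$ and $I_K$ stand for its projection, normal cone and indicator function. Standard facts of convex analysis are used as in \cite{BC,Rock}.

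Throughout, $S\subset H$ is nonempty, closed and convex, and
\[
\tx:=\proj_S(0),\qquad a:=\|\tx\|,\qquad d(x):=d(x,S).
\]
Thus $\ip{\tx}{y-\tx}\ge0$ for all $y\in S$. We assume $a>0$, since otherwise $x_\eps=\tx=0$ for all $\eps$.

A \emph{modulus function} is a non-decreasing function $\rho:\R^+\to\R^+$ with $\rho(0^+)=\rho(0)=0$. We call it \emph{positive} if $\rho(r)>0$ for all $r>0$. A radius $\sigma\in(0,+\infty)$ is fixed once and for all.

\begin{definition}[\cite{Le}]
Let $A^{-1}(0)=S$. The mapping $A^{-1}$ is \emph{$R$-continuous at zero} with modulus function $\rho$ if
\begin{equation}\label{rc}
d(x)\le\rho(\|v\|)\qquad\text{whenever } v\in Ax \text{ and } \|v\|\le\sigma .
\end{equation}
It is \emph{truncately $R$-continuous at zero} if (\ref{rc}) is required only for $\|x\|\le a$.
\end{definition}

Let $\cA(S,\rho)$ be the class of maximal monotone operators $A$ with $A^{-1}(0)=S$ such that $A^{-1}$ is truncately $R$-continuous at zero with modulus function $\rho$. Let $\cF(S,\rho)$ be the class of convex Lipschitz functions $f:H\to\R$ with $\operatorname{argmin}f=S$ such that $(\partial f)^{-1}$ is $R$-continuous at zero with modulus function $\rho$. If $f\in\cF(S,\rho)$, then $\partial f\in\cA(S,\rho)$, and by the path of $f$ we mean that of $\partial f$.

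Define
\[
M:=\{x\in H:\ \ip{x}{y-x}\ge0\ \ \forall y\in S\},\qquad
\omega_S(\delta):=\sup\{\|x-\tx\|:\ x\in M,\ d(x)\le\delta\}.
\]
The set $M$ is the intersection of the balls with diameters $[0,y]$, $y\in S$. So it is convex, contains $0$ and $\tx$, and lies in $a\ball$.

\begin{lemma}\label{basic}
{\rm i)} For $\delta\ge0$ and $t\in[0,1]$, one has $\omega_S(t\delta)\ge t\,\omega_S(\delta)$ and $\min\{\delta,a\}\le\omega_S(\delta)\le\sqrt{a\delta}$.

{\rm ii)} Let $m\in M$, $0<\eta<\|m\|$ and $z=(1-\eta/\|m\|)m$. Then
\[
\ip{z}{y-z}\ge\eta\|z\|\quad\forall y\in S,\qquad \|z-\tx\|^2\ge\|m-\tx\|^2+\eta^2 .
\]
\end{lemma}

\begin{proof}
i) If $x\in M$, then $\tx+t(x-\tx)$ belongs to $M$ and its distance to $S$ is at most $t\,d(x)$. This gives the first inequality. The second holds because $[0,\tx]\subset M$. For the third, let $x\in M$ and $y=\proj_S(x)$. Then
\[
\|x-\tx\|^2\le\ip{\tx}{\tx-x}\le\ip{\tx}{y-x}\le a\,d(x).
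\]
ii) For $y\in S$ we have $\ip{m}{y}\ge\|m\|^2$, so $\ip{z}{y}\ge\|z\|\|m\|=\|z\|^2+\eta\|z\|$. Moreover,
\[
\|z-\tx\|^2=\|m-\tx\|^2+\frac{2\eta}{\|m\|}\ip{m}{\tx-m}+\eta^2,
\]
and the middle term is nonnegative.
\end{proof}

The bound $\sqrt{a\delta}$ comes from the same computation as the classical $\frac12$-H\"older dependence of a projection on the set (see, e.g., \cite{Penot}). To find the true size of $\omega_S$, we introduce for $\delta\ge0$ the sets
\begin{align*}
F_\delta&:=\{y-\tx:\ y\in S,\ \ip{\tx}{y-\tx}\le a\delta\},\\
E_\delta&:=\{\tx+n:\ n\in H,\ \ip{n}{y-\tx}\le a\delta\ \ \forall y\in S\},
\end{align*}
and the inradius
\[
\kappa_S(\delta):=\sup\{r\in[0,a]:\ r\ball\subset E_\delta-F_\delta\}.
\]
Here $\tx+F_0$ is the face of $S$ exposed by $-\tx$, and $E_0=\tx+N_S(\tx)$.

Put $\psi:=I_{S-\tx}+\ip{\tx}{\cdot}$. Its conjugate is $\psi^*(u)=\sup_{y\in S}\ip{u-\tx}{y-\tx}$. Both functions are convex, lower semicontinuous, nonnegative and zero at the origin, and
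\[
F_\delta=\{\psi\le a\delta\},\qquad E_\delta=\{\psi^*\le a\delta\}.
\]
The Fenchel--Young inequality gives $\ip{u}{w}\le 2a\delta$ for $u\in E_\delta$ and $w\in F_\delta$, that is,
\begin{equation}\label{bdd}
\|u\|^2+\|w\|^2\le\|u-w\|^2+4a\delta .
\end{equation}
By (\ref{bdd}), weak compactness of balls, and weak lower semicontinuity of $\psi$ and $\psi^*$,
\begin{equation}\label{closed}
q_n\in E_{\delta_n}-F_{\delta_n},\quad q_n\to q,\quad \delta_n\to\delta\qquad\Longrightarrow\qquad q\in E_\delta-F_\delta .
\end{equation}
In particular, $E_\delta-F_\delta$ is a closed convex set containing $\kappa_S(\delta)\ball$.

\begin{proposition}\label{formula}
For $0<\delta\le a$,
\begin{equation}\label{two}
\frac16\,\frac{a\delta}{\max\{\kappa_S(\delta),\sqrt{a\delta}\}}\le\omega_S(\delta)\le 6\,\frac{a\delta}{\max\{\kappa_S(\delta),\sqrt{a\delta}\}} .
\end{equation}
If $\kappa_S(0)>0$, then $\omega_S(\delta)\le(1+a/\kappa_S(0))\,\delta$ for all $\delta\ge0$.
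\end{proposition}

\begin{proof}
\emph{Upper bounds.} Let $x=\tx+h\in M$ with $h\neq0$ and $d(x)\le\delta$. Put $w_0=\proj_S(x)-\tx$, so that $\|h-w_0\|\le\delta$. The condition $x\in M$ reads $\|h\|^2+\psi^*(-h)\le-\ip{\tx}{h}$. Adding $\psi(w_0)=\ip{\tx}{w_0}$, we get
\begin{equation}\label{gap}
\|h\|^2+\psi^*(-h)+\psi(w_0)\le a\delta .
\end{equation}
Let $t\ge0$ and write $\kappa_S(t)h/\|h\|=u-w$ with $u\in E_t$ and $w\in F_t$. By the Fenchel--Young inequality, (\ref{gap}) and (\ref{bdd}),
\begin{align*}
\kappa_S(t)\|h\|&=\ip{u}{w_0}+\ip{-h}{w}+\ip{u}{h-w_0}\\
&\le\psi^*(u)+\psi(w_0)+\psi^*(-h)+\psi(w)+\delta\|u\|\\
&\le a\delta+2at+\delta\sqrt{\kappa_S(t)^2+4at}.
\end{align*}
The choice $t=0$ proves the last assertion. The choice $t=\delta\le a$ gives $\kappa_S(\delta)\|h\|\le(3+\sqrt5)a\delta$. Together with $\|h\|\le\sqrt{a\delta}$, this proves the upper bound in (\ref{two}).

\emph{Lower bound.} If $\kappa_S(\delta)=a$, it follows from $\omega_S(\delta)\ge\delta$. Otherwise take any $R>\max\{\kappa_S(\delta),\sqrt{a\delta}\}$. Some point of $R\ball$ lies outside $E_\delta-F_\delta$. By separation, there is a unit vector $\xi$ with $\ip{\xi}{\cdot}\le R$ on $E_\delta-F_\delta$. Since $0\in E_\delta\cap F_\delta$, we have $\ip{\xi}{\cdot}\le R$ on $E_\delta$ and $\ip{-\xi}{\cdot}\le R$ on $F_\delta$.

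Put $h=a\delta\,\xi/R$, so that $\|h\|^2\le a\delta$. If $\psi^*(u)<+\infty$, then $\frac{a\delta}{a\delta+\psi^*(u)}u\in E_\delta$ by convexity, and hence $\ip{h}{u}\le a\delta+\psi^*(u)$. Therefore $\psi(h)=\psi^{**}(h)\le a\delta$. The same argument with $F_\delta$ gives $\psi^*(-h)\le a\delta$. Thus $y:=\tx+h\in S$, and for every $y'=\tx+w\in S$,
\[
\ip{y}{y-y'}=\psi(h)+\|h\|^2+\big(\ip{-h}{w}-\psi(w)\big)\le3a\delta .
\]
Let $\lambda=\min\{1,3a\delta/\|y\|^2\}$ and $x=(1-\lambda)y$. Then
\[
\ip{x}{y'-x}=(1-\lambda)\big(\lambda\|y\|^2-\ip{y}{y-y'}\big)\ge0\qquad\forall y'\in S,
\]
so $x\in M$. Also $\|x-y\|\le3a\delta/\|y\|\le3\delta$. By Lemma \ref{basic},
\[
\frac{a\delta}{R}=\|y-\tx\|\le\omega_S(3\delta)+3\delta\le6\,\omega_S(\delta).
\]
It remains to let $R$ decrease to $\max\{\kappa_S(\delta),\sqrt{a\delta}\}$.
\end{proof}

The name of the next condition is borrowed from conic optimization \cite{Pataki}.

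\begin{definition}
The set $S$ satisfies \emph{strict complementarity at $\tx$} if there is a closed subspace $V$ such that $F_0\subset V$ is a neighborhood of $0$ in $V$, and $E_0\subset V^\perp$ is a neighborhood of $0$ in $V^\perp$.
\end{definition}

\begin{proposition}\label{sc}
The following statements are equivalent:
\begin{itemize}
\item[\rm (a)] $\omega_S(\delta)=O(\delta)$ as $\delta\to0$;
\item[\rm (b)] $\kappa_S(0)>0$;
\item[\rm (c)] $S$ satisfies strict complementarity at $\tx$.
\end{itemize}
If they fail, then $\omega_S(\delta)/\delta\to+\infty$ as $\delta\to0$. If they fail and $S$ is a polyhedron in $\R^n$, then $\omega_S(\delta)\ge\frac16\sqrt{a\delta}$ for small $\delta$.
\end{proposition}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by Proposition \ref{formula}. If (a) holds, then (\ref{two}) shows that $\kappa_S(\delta)$ stays away from zero as $\delta\to0$, and (b) follows from (\ref{closed}).

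Assume (b), and let $u_1\in E_0$, $w_1\in F_0$. For small $t>0$ we can write $-t(u_1-w_1)=u_2-w_2$ with $u_2\in E_0$, $w_2\in F_0$. Then $tu_1+u_2=tw_1+w_2$, so $\ip{tu_1+u_2}{tw_1+w_2}\ge0$. Each product $\ip{u_i}{w_j}$ is nonpositive, so all four vanish. Hence $E_0\subset V^\perp$, where $V$ is the closed span of $F_0$. Projecting the inclusion $\kappa_S(0)\ball\subset E_0-F_0$ onto $V$ and onto $V^\perp$ gives (c).

The ratio $\omega_S(\delta)/\delta$ is non-increasing by Lemma \ref{basic}, so it tends to $+\infty$ when (a) fails.

Finally, let $S\subset\R^n$ be a polyhedron with $\kappa_S(0)=0$. There is a unit vector $\xi$ with $\ip{\xi}{\cdot}\le0$ on $E_0-F_0$. The functions $\psi$ and $\psi^*$ are polyhedral. Hoffman's bound \cite{Hoffman} therefore gives $C>0$ with $F_\delta\subset F_0+C\delta\ball$ and $E_\delta\subset E_0+C\delta\ball$. Thus $\kappa_S(\delta)\le2C\delta$, and (\ref{two}) gives the claim.
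\end{proof}

We end this section with a tool for building functions with prescribed points on their paths. It adapts the standard interpolation by a supremum of affine functions. For a modulus function $\rho$ and $s>0$, let
\[
\rho^-(s):=\inf\big(\{r\in[0,\sigma]:\rho(r)\ge s\}\cup\{\sigma\}\big),\qquad g(s):=\int_0^{2s}\rho^-(t)\,dt,
\]
and put $g(0)=0$. The function $\rho^-$ is non-decreasing with values in $(0,\sigma]$. Hence $g$ is convex, increasing and Lipschitz.

\begin{lemma}\label{interp}
Let $(z_i,\eps_i,c_i)$ be a family in $H\times(0,+\infty)\times\R$ with $\sup_i\eps_i\|z_i\|<+\infty$, and put $L_i(x)=c_i-\eps_i\ip{z_i}{x-z_i}$. Suppose that, for all $i,j$,
\[
{\rm(I)}\ \ L_i\le0\text{ on }S,\qquad{\rm(II)}\ \ g(d(z_i))\le c_i,\qquad{\rm(III)}\ \ L_i(z_j)\le c_j .
\]
Then $f:=\max\{g\circ d,\ \sup_iL_i\}$ belongs to $\cF(S,\rho)$, and its path satisfies $x_{\eps_i}=z_i$ for all $i$.
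\end{lemma}

\begin{proof}
The function $f$ is convex and Lipschitz. It is zero on $S$ by (I), and positive elsewhere. By (II) and (III), $f(z_i)=c_i=L_i(z_i)$. Thus $-\eps_iz_i\in\partial f(z_i)$, which means $x_{\eps_i}=z_i$.

Let $v\in\partial f(x)$ with $\|v\|\le\sigma$, and put $s=d(x)$. Convexity gives $f(x)\le\ip{v}{x-\proj_S(x)}\le s\|v\|$. If $s>\rho(\|v\|)$, then $\rho^-(s)\ge\|v\|$, and $f(x)\ge g(s)>s\rho^-(s)\ge s\|v\|$. This contradiction proves (\ref{rc}).
\end{proof}

\section{Main results}

The first theorem identifies the worst error for a given solution set and a given modulus function.

\begin{theorem}\label{th1}
Let $\rho$ be a modulus function, $0<\eps\le\sigma/a$ and $\delta=\rho(\eps a)$.
\begin{itemize}
\item[\rm i)] For every $A\in\cA(S,\rho)$, one has $\|x_\eps-\tx\|\le\omega_S(\delta)$. In particular, {\rm(\ref{new})} holds, the second term of the minimum being $+\infty$ when $\kappa_S(\delta)=0$. Under strict complementarity at $\tx$,
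\begin{equation}\label{lin}
\|x_\eps-\tx\|\le\Big(1+\frac{a}{\kappa_S(0)}\Big)\rho(\eps a).
\end{equation}
\item[\rm ii)] If $\rho$ is positive and $\rho(r)/r$ is non-increasing (for instance, if $\rho$ is positive and concave), then
\begin{equation}\label{exact}
\frac{a}{a+\delta}\,\omega_S(\delta)\le\sup_{A\in\cA(S,\rho)}\|x_\eps-\tx\|\le\omega_S(\delta).
\end{equation}
\item[\rm iii)] For every positive $\rho$, there are a single function $f\in\cF(S,\rho)$ and a sequence $\eps_n\to0$ such that
\[
\|x_{\eps_n}-\tx\|\ge\tfrac14\,\omega_S\big(\rho(\eps_na/9)\big)\qquad\text{for all }n.
\]
\end{itemize}
\end{theorem}

\begin{proof}
i) We begin as in \cite{Le}. Since $-\eps x_\eps\in Ax_\eps$ and $0\in Ay$ for $y\in S$, monotonicity gives $x_\eps\in M$. Hence, by (\ref{rc}),
\begin{equation}\label{dist}
\|x_\eps\|\le a,\qquad d(x_\eps)\le\rho(\eps a).
\end{equation}
So $\|x_\eps-\tx\|\le\omega_S(\delta)$. The other bounds follow from Lemma \ref{basic} and Propositions \ref{formula} and \ref{sc}.

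\medskip
ii) Let $z\in H$ satisfy
\begin{equation}\label{z}
\ip{z}{y-z}>0\quad\forall y\in S,\qquad d(z)\le\frac{a\delta}{a+\delta}.
\end{equation}
Then $z\notin S$. We construct $A\in\cA(S,\rho)$ with $x_\eps=z$. Put
\[
\ell(x)=\ip{z}{x-z},\qquad K=\{x\in H:\ \ell(x)\ge0,\ d(x)\le\delta\}.
\]
The closed convex set $K$ contains $z$, and both of its constraints are strict on $S$. Define
\[
Tx:=\ell(x)\,\partial d(x)-d(x)z+N_K(x)\quad(x\in K),\qquad Tx:=\emptyset\quad(x\notin K),
\]
and let $A=\frac{\eps}{d(z)}T$. As $\ell(z)=0$, we have $-\eps z\in Az$.

\emph{Step 1: $T$ is maximal monotone.} Let $x,x'\in K$, $\zeta\in\partial d(x)$ and $\zeta'\in\partial d(x')$. Since $\ell\ge0$ on $K$,
\[
\ip{\ell(x)\zeta-\ell(x')\zeta'}{x-x'}\ge\big(\ell(x)-\ell(x')\big)\big(d(x)-d(x')\big)=\ip{d(x)z-d(x')z}{x-x'}.
\]
Together with the monotonicity of $N_K$, this shows that $T$ is monotone.

Let $(x,w)$ be monotonically related to the graph of $T$, and let $x'=\proj_K(x)$. The set $Tx'$ is nonempty and stable under addition of $\lambda(x-x')$, $\lambda\ge0$. Letting $\lambda\to+\infty$ in the monotonicity relation gives $x=x'\in K$. For $y\in K$ and $s\in(0,1)$, put $y_s=x+s(y-x)$ and take $\zeta_s\in\partial d(y_s)$. The monotonicity relation and the subgradient inequality yield
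\[
\ip{w+d(y_s)z}{y-x}\le\ell(y_s)\ip{\zeta_s}{y-x}\le\ell(y_s)\,\frac{d(y)-d(y_s)}{1-s}.
\]
Letting $s\to0$, we see that $w+d(x)z$ is a subgradient at $x$ of the convex function $\ell(x)d(\cdot)+I_K$. Since $d$ is continuous, the sum rule gives $w\in Tx$.

\emph{Step 2: $T^{-1}(0)=S$.} If $x\in S$, then $d(x)=0$ and $0\in\partial d(x)$, so $0\in Tx$. Let $x\in K\setminus S$, $y=\proj_S(x)$ and $w\in Tx$. Since $\partial d(x)=\{(x-y)/d(x)\}$ and $y\in K$,
\[
\ip{w}{x-y}\ge\ell(x)d(x)-d(x)\ip{z}{x-y}=d(x)\ell(y)>0 .
\]
Thus $w\neq0$.

\emph{Step 3: $A\in\cA(S,\rho)$.} Let $x\in K\setminus S$, $y$ and $w$ be as in Step 2, with $\|x\|\le a$. Slater's condition gives $N_K(x)\subset\R^+(x-y)-\R^+z$. So $w=\lambda(x-y)-\mu z$ with $\lambda\ge0$ and $\mu\ge d(x)$. By the characterization of the projection and because $\|y\|\ge a\ge\|x\|$,
\[
\ip{y-x}{\tx}\ge\ip{y-x}{y}\ge0 .
\]
Also $\ip{z}{\tx}\ge\ip{\proj_S(z)}{\tx}-a\,d(z)\ge a(a-d(z))>0$. Consequently
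\[
a\|w\|\ge-\ip{w}{\tx}\ge a\big(a-d(z)\big)d(x).
\]
For the corresponding element $v=\eps w/d(z)$ of $Ax$, this inequality and (\ref{z}) give
\[
d(x)\le\frac{d(z)}{a-d(z)}\,\frac{\|v\|}{\eps}\le\frac{\delta\|v\|}{\eps a}.
\]
As $x\in K$, we also have $d(x)\le\delta$. Therefore
\[
d(x)\le\rho(\eps a)\min\Big\{1,\frac{\|v\|}{\eps a}\Big\}\le\rho(\|v\|),
\]
because $\rho$ is non-decreasing and $\rho(r)/r$ is non-increasing.

\emph{Step 4: choice of $z$.} Take $m\in M$ with $d(m)\le\delta$, and $0<t<a/(a+\delta)$. The point $m_t=\tx+t(m-\tx)$ lies in $M$, and $d(m_t)<a\delta/(a+\delta)<a$. In particular $m_t\ne0$. By Lemma \ref{basic}, for small $\eta>0$ the point $z=(1-\eta/\|m_t\|)m_t$ satisfies (\ref{z}) and $\|z-\tx\|\ge t\|m-\tx\|$. Taking the supremum over $m$ and $t$ proves (\ref{exact}).

\medskip
iii) Let $r\in(0,\sigma]$ satisfy $\rho(r)\le a$, and put $\eta=\rho(r)/4$. Choose $m\in M$ with $d(m)\le\eta$ and $\|m-\tx\|^2\ge\omega_S(\eta)^2-\eta^2$. Then $\|m\|\ge a-\eta>\eta$. Set
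\[
z_r=(1-\eta/\|m\|)m,\qquad\eps_r=9r/a,\qquad c_r=4\eta r,
\]
and let $L_r$ be the affine function of Lemma \ref{interp}. We have $z_r\in M$, $a/2\le\|z_r\|\le a$ and $d(z_r)\le2\eta$. By Lemma \ref{basic},
\[
\tfrac14\,\omega_S(\rho(r))\le\omega_S(\eta)\le\|z_r-\tx\|\le\sqrt{2a\eta},
\qquad L_r\le4\eta r-\frac{9r}{a}\cdot\frac{\eta a}{2}<0\ \text{ on }S.
\]
Moreover $g(d(z_r))\le4\eta\,\rho^-(4\eta)\le c_r$. So (I) and (II) hold.

Fix such an $r$ and let $r'\to0$. Then $z_{r'}\to\tx$, so $L_r(z_{r'})<0<c_{r'}$ eventually. Also $L_{r'}(z_r)\le c_{r'}+2a^2\eps_{r'}\to0$, so $L_{r'}(z_r)\le c_r$ eventually. We can therefore choose $r_n\downarrow0$ inductively so that (III) holds for all pairs. Lemma \ref{interp} completes the proof.
\end{proof}

\begin{corollary}\label{cor1}
Let $\rho$ be positive with $\rho(2r)=O(\rho(r))$ as $r\to0$, for example $\rho(r)=cr^\alpha$ with $c,\alpha>0$. Then $\|x_\eps-\tx\|=O(\rho(\eps a))$ for every $A\in\cA(S,\rho)$ if and only if $S$ satisfies strict complementarity at $\tx$.
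\end{corollary}

\begin{proof}
Sufficiency is (\ref{lin}). If strict complementarity fails, then $\omega_S(\delta)/\delta\to+\infty$ by Proposition \ref{sc}. Since $\rho(\eps a)=O(\rho(\eps a/9))$, the function of Theorem \ref{th1} iii) satisfies $\|x_{\eps_n}-\tx\|/\rho(\eps_na)\to+\infty$.
\end{proof}

\begin{remark}
The bound in (\ref{old}) exceeds $\sqrt{2a\delta}$, so (\ref{new}) improves it for every $S$. The constant in the uniform bound $\sqrt{a\delta}$ is optimal. Indeed, let $S=\{a\}\times[0,+\infty)\subset\R^2$ and $\delta\le a$. The point $(a-\delta,\sqrt{\delta(a-\delta)})\in M$ shows that $\omega_S(\delta)=\sqrt{a\delta}$, and (\ref{exact}) applies.
\end{remark}

We turn to the length. Let $\cL(\eps)\in[0,+\infty]$ be the total variation of $s\mapsto x_s$ on $(0,\eps]$, and put
\[
\Lambda(\eps):=\int_0^\infty\sqrt{\frac{a\,\rho(\eps ae^{-t})}{t}}\,dt\in[0,+\infty].
\]
We call $S$ a \emph{slab} if $S=\{y:\ip{\tx}{y}\in J\}$ for an interval $J$. This includes hyperplanes and half-spaces.

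\begin{theorem}\label{th2}
Let $\rho$ be a modulus function and $0<\eps\le\sigma/a$.
\begin{itemize}
\item[\rm i)] For every $A\in\cA(S,\rho)$, one has $\|x_\eps-\tx\|\le\cL(\eps)\le\Lambda(\eps)$.
\item[\rm ii)] Suppose that $\rho$ is positive, $\rho(\eps a)\le a$ and $S$ is not a slab. Then there is $f\in\cF(S,\rho)$ whose path satisfies $\cL(\eps)\ge\frac1{27}\Lambda(\eps/8)$.
\end{itemize}
\end{theorem}

\begin{proof}
i) The first inequality holds because $x_s\to\tx$ as $s\to0$. For $0<\alpha<\beta$, monotonicity gives $\ip{\alpha x_\alpha-\beta x_\beta}{x_\alpha-x_\beta}\le0$, that is,
\begin{equation}\label{incr}
\|x_\alpha-x_\beta\|^2\le\frac{\beta-\alpha}{\beta+\alpha}\big(\|x_\alpha\|^2-\|x_\beta\|^2\big).
\end{equation}
For $t\in\R$, put $X(t)=x_{\eps e^{-t}}$ and $\Phi(t)=\frac12(a^2-\|X(t)\|^2)\ge0$. Since $\tanh u\le u$ for $u\ge0$, (\ref{incr}) implies
\[
\|X(t)-X(s)\|^2\le(t-s)\big(\Phi(s)-\Phi(t)\big)\qquad(s<t).
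\]
Thus $\Phi$ is non-increasing. As $\Phi(s)-\Phi(t)\le a\|X(t)-X(s)\|$, both $X$ and $\Phi$ are Lipschitz, and $\|X'\|^2\le-\Phi'$ almost everywhere. At almost every $t>0$ with $\Phi(t)>0$, the arithmetic-geometric mean inequality gives
\begin{equation}\label{hardy}
\|X'\|\le\sqrt{-\Phi'}\le\frac12\sqrt{\frac{\Phi}{t}}-\frac{\Phi'}2\sqrt{\frac{t}{\Phi}}=\sqrt{\frac{\Phi}{t}}-\big(\sqrt{t\Phi}\,\big)'.
\end{equation}
Hence $\int_0^b\|X'\|\,dt\le\int_0^b\sqrt{\Phi/t}\,dt$ whenever $b>0$ and $\Phi(b)>0$. Once $\Phi$ vanishes, $X$ is constant. So
\[
\cL(\eps)=\int_0^\infty\|X'(t)\|\,dt\le\int_0^\infty\sqrt{\Phi(t)/t}\,dt .
\]
Finally, $\Phi(t)\le a(a-\|X(t)\|)\le a\,d(X(t))\le a\rho(\eps ae^{-t})$ for $t\ge0$, by (\ref{dist}).

\medskip
ii) The path will approach $\tx$ in the direction $\nu=\tx/a$, with small and rapid oscillations in an orthogonal direction.

The set $S$ is an intersection of closed half-spaces and is not a slab. So some linear form $\ip{\xi+\lambda\nu}{\cdot}$, with $\xi\perp\nu$, $\|\xi\|=1$ and $\lambda\in\R$, is bounded below on $S$. Since $\beta(y):=\ip{\nu}{y}-a$ is nonnegative on $S$, there is $C>0$ with
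\begin{equation}\label{barrier}
\ip{\xi}{y}\ge-C(1+\beta(y))\qquad\forall y\in S.
\end{equation}

\emph{Step 1: a convex profile.} Put $r_0=\eps a/8$ and, for $k\ge0$,
\[
u_k=4^{-k-1}\rho(r_0),\qquad r_{k+1}=\rho^-(4u_k),\qquad\tau_k=\log(r_k/r_{k+1}).
\]
Then $0<u_0\le a/4$. The sequence $(r_k)_{k\ge0}$ is positive and non-increasing, and it tends to zero because $\rho$ is positive. For each $k\ge0$ and $r<r_k$, we have $\rho(r)\le16u_k$. Split the integral defining $\Lambda(\eps/8)$ at the points $\log(r_0/r_k)$. The integral of $t^{-1/2}$ over an interval of length $\tau$ is at most $2\sqrt\tau$, so
\begin{equation}\label{sum}
\Lambda(\eps/8)\le8\sum_{k\ge0}\sqrt{au_k\tau_k}.
\end{equation}

Define $\varphi:(0,u_0]\to(0,+\infty)$ by $\varphi(u_k)=4r_k$, with $\log\varphi$ affine on each $[u_{k+1},u_k]$. It is continuous and non-decreasing, and $\varphi(0^+)=0$. Put
\[
G(u)=\int_0^u\varphi(s)\,ds,\qquad\Gamma(u)=u\varphi(u)-G(u)=\int_0^u\big(\varphi(u)-\varphi(s)\big)ds .
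\]
The function $\Gamma$ is positive and non-decreasing. On $[u_{k+1},u_k]$ we have $\varphi(u)\ge4r_{k+1}\ge4\rho^-(4u)$. Integration gives
\begin{equation}\label{Gg}
G(u)\ge g(2u)\qquad(0<u\le u_0).
\end{equation}

\emph{Step 2: the points of the path.} For integers $n_k\ge1$, put
\[
h_k=\frac{u_k-u_{k+1}}{2n_k}=\frac{3u_k}{8n_k},\qquad\theta_k=\frac{\tau_k}{2n_k},\qquad w_k=\sqrt{\frac{ah_k\theta_k}{8}} .
\]
Choose each $n_k$ so large that
\begin{equation}\label{small}
\theta_k\le1,\qquad w_k\le u_{k+1},\qquad Cw_k\le a/2,\qquad\eps w_k(C+w_k)\le\Gamma(u_{k+1}).
\end{equation}
The \emph{nodes} are the numbers $u=u_k-jh_k$ with $k\ge0$ and $0\le j\le2n_k$. Let $w(u)=w_k$ if $j$ is odd and $w(u)=0$ if $j$ is even. This is consistent at the endpoints $u_k$. To each node we attach
\[
z_u=(a-u)\nu+w(u)\xi,\qquad\eps_u=\frac{\varphi(u)}{a-u},\qquad c_u=G(u).
\]
The points $z_u$ are bounded. The number $\eps_u$ increases strictly with $u$, and $\eps_u\le2\varphi(u)/a\le\eps$.

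\emph{Step 3: the conditions of Lemma \ref{interp}.} Let $u\in[u_{k+1},u_k]$ be a node and write $w=w(u)$. For $y\in S$, (\ref{barrier}) gives
\[
\ip{z_u}{y-z_u}\ge(a-u)u+(a-u-Cw)\beta(y)-w(C+w).
\]
By (\ref{small}), the middle term is nonnegative and $L_u(y)\le-\Gamma(u)+\eps w(C+w)\le0$. This is (I). Condition (II) follows from $d(z_u)\le u+w\le2u$ and (\ref{Gg}).

For (III), let $u'\neq u$ be another node. Since $w(u')\ge0$,
\begin{align*}
c_{u'}-L_u(z_{u'})&=G(u')-G(u)-\varphi(u)(u'-u)+\eps_uw\big(w(u')-w\big)\\
&\ge\int_u^{u'}\big(\varphi(s)-\varphi(u)\big)ds-\eps_uw^2 .
\end{align*}
The integral equals that of $|\varphi-\varphi(u)|$ over the segment between $u$ and $u'$. This settles the case $w=0$. If $w\ne0$, the nodes adjacent to $u$ are $u\pm h_k\in[u_{k+1},u_k]$, and for $s\in[0,1]$,
\[
|\varphi(u\pm sh_k)-\varphi(u)|\ge\varphi(u)\big(1-e^{-s\theta_k}\big)\ge\tfrac12\varphi(u)s\theta_k .
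\]
So the integral is at least $\frac14\varphi(u)h_k\theta_k=2\varphi(u)w^2/a\ge\eps_uw^2$, and (III) holds.

\emph{Step 4: the length.} Lemma \ref{interp} gives $f\in\cF(S,\rho)$ with $x_{\eps_u}=z_u$ for every node $u$. The path visits these points in the order of the nodes. By (\ref{sum}),
\[
\cL(\eps)\ge\sum_{k\ge0}2n_kw_k=\sqrt{\frac3{32}}\,\sum_{k\ge0}\sqrt{au_k\tau_k}\ge\frac1{27}\Lambda(\eps/8).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor2}
Suppose that $S$ is not a slab. The following statements are equivalent:
\begin{itemize}
\item[\rm (a)] the modulus function $\rho$ satisfies {\rm(\ref{dini})};
\item[\rm (b)] $\cL(1)<+\infty$ for every $A\in\cA(S,\rho)$;
\item[\rm (c)] $\cL(1)<+\infty$ for every $f\in\cF(S,\rho)$.
\end{itemize}
\end{corollary}

\begin{proof}
The substitution $r=\eps ae^{-t}$ shows that, for each $\eps>0$, condition (\ref{dini}) is equivalent to $\Lambda(\eps)<+\infty$. The path is locally Lipschitz on $(0,+\infty)$, so the finiteness of $\cL(\eps)$ does not depend on $\eps$. Hence (a) implies (b) by Theorem \ref{th2} i), and (b) implies (c). If (a) fails, then $\rho$ is positive, and Theorem \ref{th2} ii) with a small $\eps$ shows that (c) fails.
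\end{proof}

\begin{remark}
i) If $\rho(r)=(\log(1/r))^{-b}$ near zero, with $b>0$, finite length is guaranteed exactly when $b>1$.

ii) Slabs have to be excluded. For a slab, $M=[0,\tx]$. Since $\|x_\eps\|$ is monotone in $\eps$, we then have $\cL(\eps)=d(x_\eps)\le\rho(\eps a)$.

iii) Strict complementarity does not shorten the path. Let $\dim H\ge2$, $S=\{\tx\}$ and $\rho(r)=cr$. The error is at most $ca\eps$, while the worst length has the exact order $\sqrt\eps$.

iv) Inequality (\ref{incr}) is well known. It is used in \cite[Lemma 2.2]{Shehu} to sum weighted squared increments of a discrete path. The integrated form of (\ref{hardy}) is the Hardy--Copson inequality with exponent $1/2$ (see \cite[Chapter IX]{HLP}). Oscillating paths go back to \cite{Torralba,BP}. In Theorem \ref{th2} ii), both the solution set and the modulus function are prescribed.
\end{remark}

\section{Application}

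\subsection{Convex optimization}

Let $f:H\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with set of minimizers $S$ and minimum value $f^*$. For $A=\partial f$, the point $x_\eps$ minimizes $f+\frac\eps2\|\cdot\|^2$.

\begin{corollary}\label{heb}
Let $p>1$ and $\gamma,c>0$. Suppose that $f(x)-f^*\ge\gamma\,d(x)^p$ whenever $\|x\|\le a$ and $f(x)-f^*\le c$. Then, for $0<\eps\le c/(2a^2)$,
\[
\cL(\eps)\le\sqrt{2\pi(p-1)a}\,\Big(\frac{\eps a}{\gamma}\Big)^{\frac1{2(p-1)}} .
\]
If, in addition, $S$ satisfies strict complementarity at $\tx$, then
\[
\|x_\eps-\tx\|\le\Big(1+\frac a{\kappa_S(0)}\Big)\Big(\frac{\eps a}{\gamma}\Big)^{\frac1{p-1}} .
\]
\end{corollary}

\begin{proof}
If $v\in\partial f(x)$ and $\|x\|\le a$, then $f(x)-f^*\le\|v\|d(x)\le2a\|v\|$. So $\partial f\in\cA(S,\rho)$ with $\sigma=c/(2a)$ and $\rho(r)=(r/\gamma)^{1/(p-1)}$. Apply (\ref{lin}) and Theorem \ref{th2}, using $\int_0^\infty t^{-1/2}e^{-\alpha t/2}dt=\sqrt{2\pi/\alpha}$.
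\end{proof}

Under quadratic growth ($p=2$), the error estimates of \cite{MFA} and \cite{Le} are $O(\eps^{1/4})$ and $O(\eps^{1/2})$, respectively. Corollary \ref{heb} gives $O(\eps^{1/2})$ for the whole length, and $O(\eps)$ for the error under strict complementarity. The next example shows that the order can improve without strict complementarity as well.

\begin{example}
Let $p,q\in(1,+\infty)$ with $1/p+1/q=1$, and let
\[
S=\{(y_1,y_2)\in\R^2:\ y_1\ge1+|y_2|^p/p\}.
\]
Then $\tx=(1,0)$ and $a=1$. For $0<\delta\le1$,
\[
F_\delta=\{(s,t):\ |t|^p/p\le s\le\delta\},\qquad E_\delta=\{(s,t):\ s\le1,\ |t|^q\le q\delta(1-s)^{q-1}\}.
\]
The convex set $E_\delta-F_\delta$ contains $(\pm1,0)$, $(0,\pm(p\delta)^{1/p})$ and $(0,\pm(q\delta)^{1/q})$. Each of its points $(0,t)$ satisfies $|t|\le(p\delta)^{1/p}+(q\delta)^{1/q}$. So $\kappa_S(\delta)$ has the exact order $\delta^{\min\{1/p,1/q\}}$, and by Proposition \ref{formula}, $\omega_S(\delta)$ has the exact order $\delta^{\max\{1/p,1/q\}}$. For $\rho(r)=cr^\alpha$, Theorem \ref{th1} gives the optimal rate
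\[
\|x_\eps-\tx\|=O\big(\eps^{\alpha\max\{1/p,\,1-1/p\}}\big).
\]
This agrees with the order in (\ref{old}) only for $p=2$. Both a flatter and a sharper boundary give faster convergence.
\end{example}

\subsection{Polyhedral solution sets}

If $S$ is a polyhedron in $\R^n$, Proposition \ref{sc} leaves only two possible orders for $\omega_S(\delta)$, namely $\delta$ and $\sqrt\delta$. The first one is obtained for almost every choice of the center of the regularization.

\begin{corollary}
Let $A:\R^n\rightrightarrows\R^n$ be maximal monotone. Suppose that $S=A^{-1}(0)$ is a nonempty polyhedron and that $A^{-1}$ is $R$-continuous at zero with modulus function $\rho$. For $c\in\R^n$, let $x_\eps(c)$ solve $0\in Ax+\eps(x-c)$. There is a finite union $Z$ of hyperplanes, depending only on $S$, such that for every $c\notin Z$,
\[
\|x_\eps(c)-\proj_S(c)\|=O\big(\rho(\eps\,d(c))\big)\qquad\text{as }\eps\to0.
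\]
\end{corollary}

\begin{proof}
Let $P$ be a nonempty face of $S$, and let $V_P$ be the subspace parallel to its affine hull. We use the following standard facts on polyhedra. The normal cone of $S$ is the same polyhedral cone $C_P$ at all relative interior points of $P$. This cone spans $V_P^\perp$, and every vector in its relative interior exposes exactly $P$.

The sum of $P$ and the relative boundary of $C_P$ is a finite union of polyhedra of dimension less than $n$. Let $Z$ be a finite union of hyperplanes containing these sums for all $P$.

Let $c\notin Z$. If $c\in S$, then $x_\eps(c)=c$. Otherwise, let $P$ be the face whose relative interior contains $\bar x=\proj_S(c)$. Then $c-\bar x$ lies in the relative interior of $C_P$. For the set $S-c$, whose least-norm element is $\bar x-c$, we get $F_0=P-\bar x$ and $E_0=C_P-(c-\bar x)$. So strict complementarity holds with $V=V_P$, and (\ref{lin}) applies to the operator $A(\cdot+c)$.
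\end{proof}

\section{Conclusion}

Under truncated $R$-continuity, the worst error of Tikhonov regularization is governed by $\omega_S(\rho(\eps a))$, and $\omega_S$ can be read from the faces and normals of $S$ near $\tx$. The worst length is governed by an integral of $\rho$ and, apart from slabs, does not depend on the shape of $S$. We obtained the asymptotically exact constant for the error only when $\rho(r)/r$ is non-increasing. The other lower bounds match up to absolute factors in the bound and in $\eps$. Our extremal functions are nonsmooth, and we have not determined the optimal rates within classes of smooth functions.

\end{document}
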